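# Online Factorization Machines Need No Memory Beyond the Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketched online Factorization Machine (FM) gives up two things: it predicts with a low-rank matrix, and it forgets most of its past gradients. Known regret bounds charge for both in one term, which can grow linearly with the horizon $T$. We ask how much of this cost is due to forgetting, and show that to first order none of it is.

Consider deterministic learners whose predictors have at most $k$ positive and $k$ negative eigenvalues, the form produced by Generalized Frequent Directions. Fix any family of convex Lipschitz losses and any convex spectral regularizer that favors small eigenvalues. Even with unlimited memory, such a learner has worst-case regret at least $\rho_kT$, where $\rho_k$ is a static approximation quantity. We give an algorithm that stores only $2k$ vectors and $2k+2$ scalars and has regret $\rho_kT+O(\sqrt T)$, with exactly the same $\rho_k$. The guarantee extends to moving comparators. For the squared, logistic and hinge losses with the usual regularizers, we compute $\rho_k$ explicitly. In contrast, Sketched Follow-The-Regularized-Leader can have regret about $T/4$ at every sketch size.

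**CCS CONCEPTS:** Theory of computation → Online learning algorithms; Sketching and sampling.

**KEYWORDS:** Factorization Machine; Minimax Regret; Frequent Directions; Bounded Memory

## 1 INTRODUCTION

A Factorization Machine (FM) [20] scores a feature vector by a quadratic form, and is a standard model for recommendation and click prediction. Its parameter is a symmetric $n\times n$ matrix. When $n$ is large and the examples arrive one at a time, neither this matrix nor the sum of its gradients can be stored in full.

Convex formulations [4, 14] have global guarantees, but their online algorithms do not keep the rank fixed. Luo et al. [17] obtain linear memory with Sketched Follow-The-Regularized-Leader (SFTRL). Their sketch, Generalized Frequent Directions (GFD), compresses the positive and the negative gradients into $k$ rows each, so the predictor has at most $k$ eigenvalues of each sign. Their regret bound is that of the unsketched method plus an extra term. This term multiplies the spectral tails of the gradients by the largest nuclear distance between an iterate and the comparator, and it can be linear in $T$.

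The extra term has two possible causes. A low-rank predictor cannot imitate every comparator, and a small sketch cannot recall every gradient. The distinction matters. If the second cause contributes, a system that must serve a small model should still train a large one and round it before each prediction. We therefore ask: *does a learner that must predict with a low-rank FM benefit from remembering more than a low-rank FM?*

In this paper we show that it gains at most $O(\sqrt T)$ in worst-case regret. We define a number $\rho_k$, the price of low rank, which every deterministic learner pays in each round whatever its memory. We then give an algorithm, Compensated Proximal Descent (CPD), whose only stored vectors are eigenvectors of its predictor and whose regret is $\rho_kT+O(\sqrt T)$. No constant factor is lost in either the rank or the leading term. The match holds for each loss family and each regularizer separately, so it accounts for the curvature of the loss. For example, with the logistic loss on a nuclear norm ball of radius $R$, the minimax regret is
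$$T\log\frac{2}{1+e^{-R/(k+1)}}+O(R\sqrt T)$$
both with unlimited memory and with memory the size of the model.

Section 2 sets up the problem and proves the lower bound. Section 3 develops the sketch and the learner, and Section 4 proves the matching upper bound. Section 5 works out the standard losses and compares with SFTRL. Sections 6 and 7 discuss earlier work and the limits of the result.

## 2 PRELIMINARIES

This section fixes the notation and the model, and defines the price of low rank.

### 2.1 Notations

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. The eigenvalues of $A\in\mathbb S^n$ are $\lambda_1(A)\ge\dots\ge\lambda_n(A)$, and $A=A_+-A_-$ is its decomposition into positive and negative parts. Vector norms are Euclidean. Throughout, $k\ge1$, $m=k+1$ and $n\ge 2m$.

We record spectra in the cones
$$\mathcal C=\{x\in\mathbb R^{2m}:x_1\ge\dots\ge x_m\ge0\ge x_{m+1}\ge\dots\ge x_{2m}\},\qquad \mathcal C_0=\{x\in\mathcal C:x_m=x_{m+1}=0\}.$$
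Define $\Lambda(A)\in\mathcal C$ by $\Lambda_i(A)=\max(\lambda_i(A),0)$ for $i\le m$ and $\Lambda_i(A)=\min(\lambda_{n-2m+i}(A),0)$ for $i>m$.

We use three classical facts.

* Fan's inequality [3] states that $\langle A,U\rangle\le\sum_i\lambda_i(A)\lambda_i(U)$. Hence, for $x\in\mathcal C$ and orthonormal $v_1,\dots,v_{2m}$,
$$\sum_{i=1}^{2m}x_i\,v_i^\top Uv_i\le\langle x,\Lambda(U)\rangle.\tag{1}$$
* The Hoffman–Wielandt inequality [3] states that $\|\lambda(U)-\lambda(U')\|\le\|U-U'\|_F$. The same bound follows for $\Lambda$.
* Brickman's theorem [5] states that for $n\ge3$ and $A,A'\in\mathbb S^n$, the set $\{(a^\top Aa,\,a^\top A'a):\|a\|=1\}$ is convex.

### 2.2 Factorization Machine

In the compact form of [14, 17], an FM with parameter $\Theta\in\mathbb S^n$ assigns the score $a^\top\Theta a$ to a feature vector $a$, which may contain a constant coordinate. We scale the features so that $\|a\|\le1$. The predictors that GFD can represent form the class
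$$\mathcal M_k=\{(B^+)^\top B^+-(B^-)^\top B^-:\ B^+,B^-\in\mathbb R^{k\times n}\}.$$
These are the matrices with at most $k$ positive and at most $k$ negative eigenvalues.

A learning problem consists of a regularizer and a family of losses.

**Regularizer.** The function $r:\mathbb S^n\to[0,\infty]$ is convex and lower semicontinuous, with $r(0)=0$. It depends only on the eigenvalues, and does not increase when an eigenvalue is moved toward zero. Its domain lies in the ball $\|\Theta\|_F\le D$.

**Losses.** The family $\Phi$ is a nonempty set of convex functions $\phi:\mathbb R\to\mathbb R$, one for each possible label. Their subgradients on $[-D,D]$ are bounded by $L$ in absolute value.

For instance, $r$ may combine a Schatten norm ball, a nuclear norm or ridge penalty, and the constraint $\Theta\succeq0$. For $x\in\mathbb R^{2m}$ we write $g(x)=r(\operatorname{diag}(x,0,\dots,0))$. The assumptions give $g(\Lambda(U))\le r(U)$ for every $U$.

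### 2.3 Online Convex Optimization

In round $t$ the learner chooses $\Theta_t\in\mathcal M_k$. It then receives a feature vector $a_t$ and a loss $\phi_t\in\Phi$, and pays $F_t(\Theta_t)$, where
$$F_t(\Theta)=\phi_t(a_t^\top\Theta a_t)+r(\Theta).$$
The comparator may have any rank:
$$\mathrm{Regret}_T=\sum_{t=1}^TF_t(\Theta_t)-\min_{U\in\mathbb S^n}\sum_{t=1}^TF_t(U).$$

The most that $\Theta$ can lose to a matrix $P\in\operatorname{dom}r$ on one example is
$$\operatorname{gap}(\Theta,P)=r(\Theta)-r(P)+\sup_{\|a\|\le1,\ \phi\in\Phi}\big[\phi(a^\top\Theta a)-\phi(a^\top Pa)\big].$$
We define the *price of low rank* as
$$\rho_k=\sup_{P\in\operatorname{dom}r}\ \inf_{\Theta\in\mathcal M_k}\operatorname{gap}(\Theta,P).\tag{2}$$
It lies in $[0,LD]$ and involves neither time nor memory. The usual adversary against deterministic learners (see, e.g., [22]) shows that it cannot be avoided.

**THEOREM 1.** *For every deterministic learner with predictors in $\mathcal M_k$, the supremum of $\mathrm{Regret}_T$ over all sequences of examples is at least $\rho_kT$.*

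**PROOF.** Fix $\varepsilon>0$ and a matrix $P$ with $\operatorname{gap}(\Theta,P)>\rho_k-\varepsilon$ for all $\Theta\in\mathcal M_k$. The earlier examples determine $\Theta_t$. So we can choose $(a_t,\phi_t)$ with $F_t(\Theta_t)-F_t(P)>\rho_k-\varepsilon$. Sum over $t$ and let $\varepsilon\to0$. □

With $n^2$ memory this bound is easy to match. One runs proximal online gradient descent [9, 25] on a full matrix $P_t$, and predicts with the element of $\mathcal M_k$ that has the smallest gap to $P_t$. Our task is to do as well without storing $P_t$.

## 3 METHODOLOGY

The analysis of gradient descent uses only two facts about a step $P\mapsto P+\xi aa^\top$. The inner product with each comparator $U$ changes by $\xi a^\top Ua$, and $\frac12\|P\|_F^2$ changes by $\xi a^\top Pa+O(\xi^2)$. We first build a sketch that keeps both facts as inequalities in the useful direction. We then turn it into a learner.

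### 3.1 Compensated Generalized Frequent Directions

Call the indices $m$ and $m+1$ *hidden*, and let $\mathcal I=\{1,\dots,2m\}\setminus\{m,m+1\}$. A *state* is a pair $(p,V)$, where $p\in\mathcal C$ and $V=(v_i)_{i\in\mathcal I}$ is a family of $2k$ orthonormal vectors. Informally, it describes a matrix with spectrum $p$ whose two hidden eigenvectors have been forgotten.

We split a spectrum by the linear maps
$$e(x)=(\underbrace{x_m,\dots,x_m}_{m},\underbrace{x_{m+1},\dots,x_{m+1}}_{m}),\qquad c(x)=x-e(x).$$
If $x\in\mathcal C$, then $e(x)\in\mathcal C$ and $c(x)\in\mathcal C_0$. We also write $V[x]=\sum_{i\in\mathcal I}x_iv_iv_i^\top$.

> **Algorithm 1** One step of Compensated GFD
>
> 1. **Input:** a state $(p,V)$, a vector $a$ and a scalar $\xi$
> 2. $\widehat C=V[c(p)]+\xi aa^\top$
> 3. $V'=$ orthonormal eigenvectors of $\widehat C$ for its $k$ largest and $k$ smallest eigenvalues, in decreasing order of eigenvalue
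> 4. $\hat p=\Lambda(\widehat C)+e(p)$
> 5. **Output:** $(\hat p,V')$

The matrix $V[c(p)]$ is a Frequent Directions sketch [12, 13] that is shrunk from both sides, and $e(p)$ records the shrinkage. Unlike in GFD, updates of both signs enter the same matrix, so they can cancel.

We need substitutes for $\langle P,U\rangle$ and $a^\top Pa$. For the first, let
$$K(x,V;U)=\langle V[c(x)],U\rangle+\langle e(x),\Lambda(U)\rangle .$$
This credits the forgotten part with its best possible alignment to $U$. The function $K$ is linear in $x$. Applying (1) to $c(x)$ gives
$$K(x,V;U)\le\langle x,\Lambda(U)\rangle\qquad\text{for }x\in\mathcal C.\tag{3}$$

For the second, fix $\gamma>0$, put $c=c(p)$, and define the damping factors
$$\kappa_i=\frac{|c_i|}{|c_i|+\gamma},\qquad i\in\mathcal I.\tag{4}$$
Let $\Omega=\{\omega\in\mathbb R^{2m}:\omega\ge0,\ \sum_i\omega_i\le1\}$, and set
$$\Omega(a)=\Big\{\omega\in\Omega:\ \omega_i=\kappa_i(v_i^\top a)^2\text{ for }i\in\mathcal I,\ \sum_{i=1}^{2m}\omega_i=\|a\|^2\Big\},\qquad \mathcal Y(a)=\{\langle\omega,p\rangle:\omega\in\Omega(a)\}.$$
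The only freedom in $\Omega(a)$ is how the remaining weight is divided between the two hidden indices. Thus $\mathcal Y(a)$ is a nonempty closed interval of candidate scores.

**THEOREM 2.** *Let $\|a\|\le1$ and $|\xi|\le\gamma$. Then Algorithm 1 outputs a state, and for every $U\in\mathbb S^n$,*
$$K(\hat p,V';U)\ge K(p,V;U)+\xi\,a^\top Ua,\tag{5}$$
$$\tfrac12\|\hat p\|^2\le\tfrac12\|p\|^2+\max_{y\in\mathcal Y(a)}\xi y+\tfrac32\gamma^2.\tag{6}$$

**PROOF.** Write $c=c(p)$, $e=e(p)$, $C=V[c]$ and $\hat c=\Lambda(\widehat C)$. Then $\hat p=\hat c+e\in\mathcal C$. The matrix $\widehat C$ has at most $m$ eigenvalues of each sign. Hence $V'$ extends to an orthonormal family with $\widehat C=\sum_{i=1}^{2m}\hat c_iv_i'v_i'^\top$.

Applying (1) to $e(\hat c)$ gives $\langle\widehat C,U\rangle\le K(\hat c,V';U)$. Also $K(e,V';U)=\langle e,\Lambda(U)\rangle$. By linearity,
$$K(\hat p,V';U)\ge\langle\widehat C,U\rangle+\langle e,\Lambda(U)\rangle=K(p,V;U)+\xi a^\top Ua,$$
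which is (5).

For (6) we may assume $\xi>0$. The case $\xi=0$ is immediate, and the case $\xi<0$ follows by negating all matrices and reversing the indices. Since $\|\hat c\|=\|\widehat C\|_F$ and $\|c\|=\|C\|_F$,
$$\tfrac12\|\hat p\|^2-\tfrac12\|p\|^2=\xi a^\top Ca+\tfrac12\xi^2\|a\|^4+\langle e,\hat c-c\rangle.\tag{7}$$
The entries of $\hat c-c$ sum to $\xi\|a\|^2$, and its last $m$ entries sum to $\delta=\operatorname{tr}C_--\operatorname{tr}\widehat C_-$. Therefore
$$\langle e,\hat c-c\rangle=\xi\|a\|^2p_m-(p_m-p_{m+1})\,\delta.\tag{8}$$

We bound $\delta$ from below. Let $A=C_--\xi aa^\top$ and $\nu=\operatorname{tr}A_-$. The matrix $A$ has at most one negative eigenvalue, and $0\le\nu\le\xi\le\gamma$. If $\nu>0$, then $A+\nu I$ is singular, which gives $\xi a^\top(C_-+\nu I)^{-1}a=1$. Multiplying by $\nu$ and using $\nu\le\gamma$, we obtain
$$\nu=\xi\,a^\top\nu(C_-+\nu I)^{-1}a\le\xi\,a^\top\gamma(C_-+\gamma I)^{-1}a=\xi(\|a\|^2-\alpha),\qquad \alpha=\sum_{i>m+1}\kappa_i(v_i^\top a)^2 .$$
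The resulting bound also holds when $\nu=0$. Since $-\widehat C\preceq A$,
$$\operatorname{tr}\widehat C_-\le\operatorname{tr}A_+=\operatorname{tr}C_--\xi\|a\|^2+\nu\le\operatorname{tr}C_--\xi\alpha .$$
Thus $\delta\ge\xi\alpha$.

Let $\omega$ be the element of $\Omega(a)$ with $\omega_{m+1}=0$. Its last $m$ entries sum to $\alpha$, so (8) gives $\langle e,\hat c-c\rangle\le\xi\langle\omega,e\rangle$. Moreover $(1-\kappa_i)|c_i|\le\gamma$, so
$$a^\top Ca-\langle\omega,c\rangle=\sum_{i\in\mathcal I}(1-\kappa_i)c_i(v_i^\top a)^2\le\gamma .$$
Hence the right side of (7) is at most $\xi\langle\omega,p\rangle+\xi\gamma+\frac12\xi^2$. This proves (6). □

Neither inequality contains a sketching error. The error in (6) is of second order in the step size, as it is for an exact gradient step.

### 3.2 Factorization Machine by CPD

A state is not itself a predictor, because two of its eigenvalues have no eigenvectors. We round $p$ to a vector $\theta\in\mathcal C_0$, and measure the cost of rounding by
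$$\Gamma(\theta,p)=g(\theta)-g(p)+\sup_{\omega\in\Omega,\ \phi\in\Phi}\big[\phi(\langle\omega,\theta\rangle)-\phi(\langle\omega,p\rangle)\big].\tag{9}$$
This function of $\theta$ is convex and lower semicontinuous with bounded domain, so it has a minimizer. Algorithm 2 gives the learner.

> **Algorithm 2** Compensated Proximal Descent (CPD)
>
> 1. **Input:** step size $\eta>0$. Set $\gamma=\eta L$, $p_1=0$, and let $V_1$ be any orthonormal family.
> 2. **For** $t=1,\dots,T$, perform lines 3–8.
> 3. Choose $\theta_t\in\arg\min_{\theta\in\mathcal C_0}\Gamma(\theta,p_t)$.
> 4. Predict with $\Theta_t=\sum_{i\in\mathcal I}\kappa_i\theta_{t,i}\,v_iv_i^\top$, where $\kappa_i$ and $v_i$ belong to the state $(p_t,V_t)$.
> 5. Receive $(a_t,\phi_t)$. Let $y_t$ minimize $\phi_t$ over $\mathcal Y(a_t)$.
> 6. Take $q_t\in\partial\phi_t(y_t)$ with $q_t(y-y_t)\ge0$ for all $y\in\mathcal Y(a_t)$.
> 7. Apply Algorithm 1 to $(p_t,V_t)$ and $a_t$ with $\xi_t=-\eta q_t$, obtaining $(\hat p_t,V_{t+1})$.
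> 8. Set $p_{t+1}=\arg\min_{x\in\mathbb R^{2m}}\ \frac12\|x-\hat p_t\|^2+\eta g(x)$.

The subgradient in line 6 exists by the optimality of $y_t$. It is taken at the most favorable candidate score, which may differ from the score that was played.

Between rounds CPD stores $2kn+2k+2$ real numbers. Algorithm 1 works in a subspace of dimension $2k+1$ and takes $O(k^2n)$ time. Lines 3 and 8 are convex problems in $O(k)$ variables, independent of $n$. Section 5 replaces line 3 by a formula for the standard losses.

## 4 THEORETICAL ANALYSIS

We first bound the regret by the rounding costs $\Gamma(\theta_t,p_t)$, and then show that these never exceed $\rho_k$. The first lemma ensures that line 8 returns a state.

**LEMMA 1.** *Let $x\in\mathcal C$, and let $p$ minimize $\frac12\|p-x\|^2+\eta g(p)$. Then both $p$ and $x-p$ belong to $\mathcal C$.*

**PROOF.** Each $p_i$ lies between $0$ and $x_i$. Otherwise, moving it to the nearest point of that segment would reduce the quadratic term without increasing $g$. So $p$ and $x-p$ have the required signs.

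The proximal map is firmly nonexpansive, and it commutes with permutations because $g$ is symmetric. Apply it to $x$ and to $x$ with entries $i<j$ exchanged. This gives $(x_i-x_j)(p_i-p_j)\ge(p_i-p_j)^2$, so $0\le p_i-p_j\le x_i-x_j$. Hence $p$ and $x-p$ are both nonincreasing. □

**THEOREM 3.** *Run Algorithm 2 with any choice of $\theta_t\in\mathcal C_0$ in line 3. Then $\Theta_t\in\mathcal M_k$ for all $t$. For all $U_1,\dots,U_T\in\operatorname{dom}r$ with $\sum_{t\ge2}\|U_t-U_{t-1}\|_F\le S$,*
$$\sum_{t=1}^T\big[F_t(\Theta_t)-F_t(U_t)\big]\le\sum_{t=1}^T\Gamma(\theta_t,p_t)+\frac{D^2+3DS}{2\eta}+\frac32\eta L^2T .$$

**PROOF.** The signs of $\theta_t$ give $\Theta_t\in\mathcal M_k$. By induction $p_t\in\mathcal C\cap\operatorname{dom}g$, so $\|p_t\|\le D$. It follows that $|y_t|\le D$ and $|\xi_t|\le\gamma$, and Theorem 2 applies in every round.

Choose $\omega\in\Omega(a_t)$ with $y_t=\langle\omega,p_t\rangle$. The hidden entries of $\theta_t$ vanish, so $a_t^\top\Theta_ta_t=\langle\omega,\theta_t\rangle$ for the same $\omega$. Since $0\le\kappa_i\le1$, we also have $r(\Theta_t)\le g(\theta_t)$. By (9),
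$$F_t(\Theta_t)\le\phi_t(y_t)+g(p_t)+\Gamma(\theta_t,p_t).\tag{10}$$

For $U\in\operatorname{dom}r$ define
$$E_t(U)=\tfrac12\|p_t\|^2-K(p_t,V_t;U),\qquad \widehat E_t(U)=\tfrac12\|\hat p_t\|^2-K(\hat p_t,V_{t+1};U).$$
By line 6, the maximum in (6) is attained at $y_t$. Theorem 2 and the convexity of $\phi_t$ give
$$\begin{aligned}\widehat E_t(U)-E_t(U)&\le\eta q_t(a_t^\top Ua_t-y_t)+\tfrac32\gamma^2\\&\le\eta\big[\phi_t(a_t^\top Ua_t)-\phi_t(y_t)\big]+\tfrac32\gamma^2.\end{aligned}\tag{11}$$

Line 8 gives $\hat p_t=p_{t+1}+\eta h$ with $h\in\partial g(p_{t+1})$, and $h\in\mathcal C$ by Lemma 1. Expand $\|\hat p_t\|^2$ and apply (3) to $h$. This yields
$$\widehat E_t(U)-E_{t+1}(U)\ge\eta\langle h,\,p_{t+1}-\Lambda(U)\rangle\ge\eta\big[g(p_{t+1})-r(U)\big].\tag{12}$$
Combining (11) and (12) at $U=U_t$, we obtain
$$\phi_t(y_t)+g(p_{t+1})-F_t(U_t)\le\frac{E_t(U_t)-E_{t+1}(U_t)}{\eta}+\frac32\eta L^2.\tag{13}$$

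It remains to sum the differences. We have $E_1=0$, and (3) gives
$$E_{T+1}(U_T)\ge-\tfrac12\|\Lambda(U_T)\|^2\ge-\tfrac12D^2.$$
By the Hoffman–Wielandt inequality, $E_t$ is Lipschitz in the Frobenius norm with constant $\|c(p_t)\|+\|e(p_t)\|$. This constant is at most $\sqrt2\|p_t\|\le\frac32D$, because $\langle c(p_t),e(p_t)\rangle\ge0$. Therefore
$$\sum_{t=1}^T\big[E_t(U_t)-E_{t+1}(U_t)\big]\le\tfrac12D^2+\tfrac32DS .$$
Finally, $\sum_tg(p_t)\le\sum_tg(p_{t+1})$ because $g(p_1)=0$ and $g\ge0$. Summing (10) and (13) completes the proof. □

The rounding in (9) is restricted to predictors that are diagonal in the stored basis and vanish on the hidden indices. The infimum in (2) has no such restriction. A learner with unlimited memory can tilt its eigenvectors toward the directions that CPD has forgotten. The next lemma shows that this never helps, for any convex loss.

**LEMMA 2.** *Let $p\in\mathcal C\cap\operatorname{dom}g$ and $P=\operatorname{diag}(p,0,\dots,0)$. For every $\Theta\in\mathcal M_k$ there is $\theta\in\mathcal C_0$ with $\Gamma(\theta,p)\le\operatorname{gap}(\Theta,P)$.*

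**PROOF.** Let
$$W=\{(a^\top\Theta a,\ a^\top Pa):\|a\|\le1\}.$$
This is the union of the segments from the origin to the set in Brickman's theorem, so it is compact and convex. For $y\in[p_{2m},p_1]$, write its section as $\{z:(z,y)\in W\}=[z_-(y),z_+(y)]$. The function $z_-$ is convex, $z_+$ is concave, and $z_-(0)\le0\le z_+(0)$. Define
$$\theta_i=\max(z_-(p_i),0)\quad(i\le m),\qquad \theta_i=\min(z_+(p_i),0)\quad(i>m).$$
This construction is symmetric under negating $(\Theta,P)$ and reversing the indices.

*The regularizer.* On $[0,p_1]$ the function $f=\max(z_-,0)$ is convex and nonnegative, with $f(0)=0$. So it is nondecreasing. With the symmetric statement, this gives $\theta\in\mathcal C$.

Fix $i\le m$. There is a unit vector $a$ supported on the first $i$ coordinates and orthogonal to the top $i-1$ eigenvectors of $\Theta$. It satisfies $a^\top Pa\ge p_i\ge0$ and $a^\top\Theta a\le\Lambda_i(\Theta)$. Shorten $a$ until $a^\top Pa=p_i$. The second inequality survives because $\Lambda_i(\Theta)\ge0$. Hence $0\le\theta_i\le\Lambda_i(\Theta)$.

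Symmetrically, $\Lambda_i(\Theta)\le\theta_i\le0$ for $i>m$. Since $\Lambda(\Theta)\in\mathcal C_0$, we conclude that $\theta\in\mathcal C_0$ and $g(\theta)\le r(\Theta)$.

*The loss.* Let $\omega\in\Omega$, $z=\langle\omega,\theta\rangle$ and $y=\langle\omega,p\rangle$. We claim that
$$\min(z_-(y),y)\le z\le\max(z_+(y),y).\tag{14}$$
By symmetry it suffices to prove the left inequality. In both cases below, Jensen's inequality is applied with the remaining weight $1-\sum_i\omega_i$ placed at $0$.

Suppose first that $z_-(p_{2m})\le0$. By convexity $z_-\le0$ on $[p_{2m},0]$. So $\theta_i\ge z_-(p_i)$ for every $i$, and Jensen's inequality gives $z\ge z_-(y)$.

Suppose instead that $z_-(p_{2m})>0$. Then $z_+(p_{2m})>0$, and by concavity $z_+\ge0$ on $[p_{2m},0]$. So $\theta_i=0$ for all $i>m$. Extend $f$ by zero to negative arguments. The extension is convex and satisfies $\theta_i=f(p_i)$ for every $i$, so $z\ge f(y)$. If $y\ge0$ then $f(y)\ge z_-(y)$, and if $y<0$ then $f(y)=0>y$. This proves (14).

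By (14), every convex $\phi$ satisfies
$$\phi(z)\le\max\{\phi(z_-(y)),\ \phi(z_+(y)),\ \phi(y)\}.$$
The points $(z_\pm(y),y)$ and $(0,0)$ lie in $W$. Therefore
$$\phi(z)-\phi(y)\le\max_{(z',y')\in W}\big[\phi(z')-\phi(y')\big].$$
Take the supremum over $\omega$ and $\phi$, and use $g(\theta)\le r(\Theta)$ and $g(p)=r(P)$. □

We can now state the main result.

**THEOREM 4.** *For every loss family and regularizer as in Section 2.2, CPD with $\eta=D/(L\sqrt{3T})$ satisfies*
$$\mathrm{Regret}_T\le\rho_kT+DL\sqrt{3T}$$
*on every sequence of examples. Its worst-case regret therefore exceeds that of any deterministic learner with predictors in $\mathcal M_k$, regardless of memory, by at most $DL\sqrt{3T}$.*

*With $\eta=\sqrt{D^2+3DS}/(L\sqrt{3T})$, its regret against every comparator sequence of path length at most $S$ is at most $\rho_kT+L\sqrt{3T(D^2+3DS)}$.*

**PROOF.** Lemma 2 and (2) give $\Gamma(\theta_t,p_t)\le\rho_k$ in every round. Substitute this and the value of $\eta$ into Theorem 3. The comparison with other learners is Theorem 1. □

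Dividing the bounds of Theorems 1 and 3 by $T$ and letting $T\to\infty$, we also obtain, with Lemma 2,
$$\rho_k=\sup_{p\in\mathcal C\cap\operatorname{dom}g}\ \min_{\theta\in\mathcal C_0}\Gamma(\theta,p).\tag{15}$$
So the minimax regret per round is the value of a problem on vectors of length $2k+2$, whatever the dimension $n$.

The price is not paid on every sequence. Suppose the features span a subspace of dimension at most $k$. Line 8 creates no new nonzero entries, so by induction each $\widehat C$ has its range in that subspace and each $p_t$ lies in $\mathcal C_0$. Then $\Gamma(\theta_t,p_t)\le\Gamma(p_t,p_t)=0$, and the regret is at most $DL\sqrt{3T}$.

## 5 EXAMPLES

We now evaluate the price for rating prediction and binary classification, the two tasks studied in [17]. The comparisons are analytic; we report no numerical experiments.

### 5.1 Setup

Let $N$ be a unitarily invariant norm and $R>0$. Let $\psi:[0,\infty)\to[0,\infty)$ be convex with $\psi(0)=0$. We take
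$$r(\Theta)=\sum_i\psi(|\lambda_i(\Theta)|)\quad\text{if }N(\Theta)\le R,\qquad r(\Theta)=\infty\quad\text{otherwise}.$$
Let $\Pi$ be an orthogonal projector of rank $m$, and put $\bar s=R/N(\Pi)$. For the Schatten $q$-norm, $\bar s=R(k+1)^{-1/q}$.

**Table 1: Gain $H$ and scaling factor $\beta$ for three losses**

| Loss $\phi(z)$ | Labels | $H(s)$ | $\beta(s)$ |
|---|---|---|---|
| $\frac12(z-b)^2$ | $b\in[-Y,Y]$ | $\frac12Y^2-\frac12\max(Y-s,0)^2$ | $\max(1-s/Y,0)$ |
| $\log(1+e^{-bz})$ | $b=\pm1$ | $\log\frac{2}{1+e^{-s}}$ | $\frac{2}{1+e^{s}}$ |
| $\max(1-bz,0)$ | $b=\pm1$ | $\min(s,1)$ | $1$ if $s\le1$, else $0$ |

**THEOREM 5.** *For each loss in Table 1,*
$$\rho_k=\max_{0\le s\le\bar s}\big[H(s)-(k+1)\psi(s)\big].$$
*Theorem 4 remains valid if line 3 of CPD rounds $p$ to $\theta=\beta(s)\,c(p)$, where $s=\max(p_m,-p_{m+1})$.*

**PROOF.** For the lower bound, take $P=s\Pi$ with $0\le s\le\bar s$. For the squared loss it suffices to consider $s\le Y$, since $H$ is constant beyond $Y$. For every $\Theta\in\mathcal M_k$, the range of $\Pi$ contains a unit vector $a$ with $a^\top\Theta a\le0$. This vector and the largest label give $\operatorname{gap}(\Theta,P)\ge H(s)-m\psi(s)$.

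For the upper bound, we verify in Sections 5.2 and 5.3 that
$$\phi(\beta(s)x)-\phi(x+\tau)\le H(s)\qquad\text{for all }\phi\in\Phi,\ x\in\mathbb R,\ |\tau|\le s.\tag{16}$$
Let $p\in\mathcal C\cap\operatorname{dom}g$, and take $s$ and $\theta$ as in the statement. At least $m$ entries of $p$ have absolute value at least $s$, so $s\le\bar s$. Passing from $p$ to $c(p)$ reduces $m$ absolute values by $s$ and increases none. Since $\psi$ is superadditive,
$$g(\theta)\le g(c(p))\le g(p)-m\psi(s).$$
For $\omega\in\Omega$, apply (16) with $x=\langle\omega,c(p)\rangle$ and $\tau=\langle\omega,e(p)\rangle$. This gives $\Gamma(\theta,p)\le H(s)-m\psi(s)$. Both claims now follow from (15) and Theorem 3. □

### 5.2 Online Rating Prediction

Consider the squared loss. Inequality (16) is immediate when $s=0$ or $s\ge Y$. Otherwise $\beta=1-s/Y\in(0,1)$. Put $u=x+\tau-b$ and $w=(1-\beta)b+\beta\tau$. Then $\beta x-b=\beta u-w$ and $|w|\le(1+\beta)s$. Maximizing over $u$ gives
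$$\tfrac12(\beta u-w)^2-\tfrac12u^2\le\frac{w^2}{2(1-\beta^2)}\le\frac{(1+\beta)s^2}{2(1-\beta)}=Ys-\frac{s^2}{2},$$
which is (16).

On a nuclear norm ball with $\psi=0$ and $R\le(k+1)Y$, we get
$$\rho_k=\frac{YR}{k+1}-\frac{R^2}{2(k+1)^2}.$$
The slope of the loss on this ball can reach $Y+R$. An estimate based only on that slope would give $(Y+R)R/(k+1)$, which is too large by an unbounded factor as $R/Y$ grows.

With the ridge penalty $\psi(s)=\mu s^2/2$ and $\bar s\ge Y$, we get
$$\rho_k=\frac{Y^2}{2(1+\mu(k+1))}.$$

### 5.3 Online Binary Classification

For the logistic loss we may take $b=1$ by symmetry, and $\tau=s$ by monotonicity. After exponentiation, (16) reads
$$1+e^{-\beta x}\le\frac{2(1+e^{-s}e^{-x})}{1+e^{-s}}=2-\beta+\beta e^{-x}.$$
This holds because $\beta\in(0,1]$ and the exponential is convex. Taking a nuclear norm ball and $\psi=0$ gives the formula in the introduction.

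For the hinge loss, (16) follows from the Lipschitz property when $s\le1$. When $s>1$, it follows from $\phi(0)=1$ and $\phi\ge0$. On the unit nuclear norm ball, the regret of CPD is therefore at most $T/(k+1)+\sqrt{3T}$.

SFTRL has no guarantee of this kind. Let $q_t$ be the derivative of the loss at its prediction. SFTRL appends the row $\sqrt{|q_t|}\,a_t^\top$ to the $k$-row matrix $B^+$ if $q_t>0$, and to $B^-$ otherwise. It subtracts the $m$-th squared singular value of that matrix from all its squared singular values. It then predicts with $\eta\big((B^-)^\top B^--(B^+)^\top B^+\big)$.

**PROPOSITION 1.** *Let $k\ge1$, $\eta>0$, $J=\lceil1/(2\eta)\rceil$ and $T\ge kJ$. There is a sequence of unit feature vectors and labels on which the total hinge loss of SFTRL exceeds that of the zero matrix by at least $(T-3kJ)/4$.*

**PROOF.** Let $u_1,\dots,u_m$ be orthonormal. First present $u_1,\dots,u_k$ with label $+1$, and repeat this $J$ times. All scores are below $1/2$, so $q_t=-1$. The sketch $B^-$ has rank at most $k$ and is never shrunk. SFTRL gains at most $kJ/2$ over the zero matrix, and its predictor becomes $\eta J\sum_{i\le k}u_iu_i^\top$.

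Now cycle through $u_1,\dots,u_m$ with label $-1$. When $u_i$ arrives, $B^+$ contains only $u_1,\dots,u_{i-1}$. The score is therefore $\eta J\ge1/2$ for $i\le k$ and $0$ for $i=m$, so $q_t=1$. When $u_m$ is appended, all $m$ singular values equal one and $B^+$ is erased. Every cycle thus repeats the first.

At least half of these $T-kJ$ rounds have excess loss at least $1/2$, and the others have excess loss zero. The total excess is at least $(T-kJ)/4-kJ/2$. □

With $\eta$ of order $T^{-1/2}$, the excess is $T/4-O(k\sqrt T)$. The corrections are erased before they can cancel the outdated entries of the other sketch. This is consistent with the bound in [17], whose extra term is of order $T$ on this sequence.

## 6 RELATED WORK

The closest work is [17], from which we take the problem, the class $\mathcal M_k$ and the idea of sketching signed rank-one gradients. Other sketched online methods compress a preconditioner and store the parameter in full [10, 15, 16]. Their bounds involve the discarded part of the spectrum, and do not separate the cost of the model from the cost of the sketch.

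A second line of work seeks low-rank iterates in convex matrix optimization. Avron et al. [2] truncate the iterates, with no guarantee for the truncated method. Zhang et al. [24] analyze proximal steps and leave the rank of the iterates open. Garber [11] obtains low-rank stochastic iterates from an eigengap, a warm start and mini-batches. Yurtsever et al. [23] pursue the goal of storage comparable to the output, in an offline setting where one number per measurement is also kept. For sparse vectors, Steinhardt and Duchi [21] combine a count sketch with $\ell_1$-regularized dual averaging under statistical assumptions. Theorem 4 holds for arbitrary sequences and every $k$.

Randomized learners can avoid the linear term for online PCA [7, 22]. Buzaglo et al. [6] recently did so with linear memory, for linear gains fixed in advance. That guarantee does not directly extend to curved FM losses, whose gradients depend on the learner's own predictions. We know of no earlier result that determines the leading constant of the minimax regret for a given FM loss, or attains it without memory overhead.

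Several of our ingredients are known. Adding back the subtracted mass is the relation between Misra–Gries and Space-Saving [1, 18], and appears for matrices in compensative and robust Frequent Directions [8, 16]. Shrinking a single matrix that need not be positive semi-definite is the basis of Co-occurring Directions [19]. The summation in Theorem 3 follows the analyses of composite mirror descent [9] and dynamic regret [25]. Our contributions are the inequalities of Theorem 2, the damped prediction and interval of scores that make them usable for any convex loss, and Lemma 2.

## 7 CONCLUSION

We have shown that the linear part of the minimax regret of a low-rank online FM is a property of the model class. A learner that stores only the eigenvectors of its predictor and $2k+2$ scalars attains it exactly, for each convex loss family and each regularizer of the kind considered here.

The optimality is in the worst case, among deterministic learners with predictors in $\mathcal M_k$, with features ranging over the whole unit ball. The upper bound also covers restricted feature sets, such as one-hot encodings, but need not be optimal there. We count memory in real numbers, and we have not determined the exact second-order term. It remains open whether CPD also satisfies a spectral-tail bound like that of [17].

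## REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. 2012. Mergeable summaries. In *PODS*.

[2] H. Avron, S. Kale, S. Kasiviswanathan, and V. Sindhwani. 2012. Efficient and practical stochastic subgradient descent for nuclear norm regularization. In *ICML*.

[3] R. Bhatia. 1997. *Matrix Analysis*. Springer.

[4] M. Blondel, A. Fujino, and N. Ueda. 2015. Convex factorization machines. In *ECML/PKDD*.

[5] L. Brickman. 1961. On the field of values of a matrix. *Proc. Amer. Math. Soc.* 12, 61–66.

[6] G. Buzaglo, D. Garber, E. Hazan, and O. Shamir. 2026. Nearly optimal online PCA with linear memory. arXiv:2612.21107.

[7] Y. Carmon, J. C. Duchi, A. Sidford, and K. Tian. 2019. A rank-1 sketch for matrix multiplicative weights. In *COLT*.

[8] A. Desai, M. Ghashami, and J. M. Phillips. 2016. Improved practical matrix sketching with guarantees. *IEEE Trans. Knowl. Data Eng.* 28(7), 1678–1690.

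[9] J. C. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari. 2010. Composite objective mirror descent. In *COLT*.

[10] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. 2023. Sketchy: Memory-efficient adaptive regularization with Frequent Directions. arXiv:2302.03764.

[11] D. Garber. 2020. On the convergence of stochastic gradient descent with low-rank projections for convex low-rank matrix problems. arXiv:2001.11668.

[12] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. 2016. Frequent Directions: Simple and deterministic matrix sketching. *SIAM J. Comput.* 45(5), 1762–1792.

[13] E. Liberty. 2013. Simple and deterministic matrix sketching. In *KDD*.

[14] X. Lin, W. Zhang, M. Zhang, W. Zhu, J. Pei, P. Zhao, and J. Huang. 2018. Online compact convexified factorization machine. In *WWW*.

[15] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. 2016. Efficient second order online learning by sketching. In *NIPS*.

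[16] L. Luo, C. Chen, Z. Zhang, W.-J. Li, and T. Zhang. 2017. Robust Frequent Directions with application in online learning. arXiv:1705.05067.

[17] L. Luo, W. Zhang, Z. Zhang, W. Zhu, T. Zhang, and J. Pei. 2018. Sketched Follow-The-Regularized-Leader for online factorization machine. In *KDD*.

[18] A. Metwally, D. Agrawal, and A. El Abbadi. 2005. Efficient computation of frequent and top-k elements in data streams. In *ICDT*.

[19] Y. Mroueh, E. Marcheret, and V. Goel. 2017. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*.

[20] S. Rendle. 2010. Factorization machines. In *ICDM*.

[21] J. Steinhardt and J. C. Duchi. 2015. Minimax rates for memory-bounded sparse linear regression. In *COLT*.

[22] M. K. Warmuth and D. Kuzmin. 2008. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *J. Mach. Learn. Res.* 9, 2287–2320.

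[23] A. Yurtsever, M. Udell, J. A. Tropp, and V. Cevher. 2017. Sketchy decisions: Convex low-rank matrix optimization with optimal storage. In *AISTATS*.

[24] L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. 2015. Stochastic proximal gradient descent for nuclear norm regularization. arXiv:1511.01664.

[25] M. Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.
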